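# Randomly permuted triangular splitting iteration method for complex symmetric and non-Hermitian positive definite linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study triangular splitting with any number of blocks for matrices $\widetilde W+i\widetilde T$, where $\widetilde W$ is Hermitian positive definite, $\widetilde T$ is Hermitian and $\rho(\widetilde W^{-1}\widetilde T)\le\mu$. The diagonal blocks of the splitting are those of $\alpha\widetilde W$, and the blocks are permuted at random before every sweep. We prove mean-square convergence for all $\alpha\ge100(1+\mu^2)^{3/2}$, regardless of the dimension, the number of blocks and the conditioning. In this range the mean-square error after $m$ sweeps is bounded by a polynomial prefactor times $\exp(-m\lambda/(2\alpha))$, where $\lambda$ is the least eigenvalue of the block Jacobi preconditioned $\widetilde W$. The cubic growth in $\mu$ is necessary: for every $\alpha<(1+\mu^2)^{3/2}/6$, mean-square convergence fails for some complex symmetric matrix of the class. When $\mu$ is below an absolute constant, a bound of the same form holds for randomly permuted block Gauss–Seidel without relaxation.

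**Keywords:** Complex symmetric; Triangular splitting; Random permutation; Convergence domain; Gauss–Seidel

**MSC:** 65F10, 65F50

## 1. Introduction

Our starting point is the block two-by-two system

$$
\begin{bmatrix}W&-T\\T&W\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}p\\q\end{bmatrix},\tag{1.1}
$$

in which $W,T\in\mathbb R^{n\times n}$ are symmetric positive semidefinite and have no common nonzero null vector. It is the real form of $(W+iT)u=b$, with $u=x+iy$ and $b=p+iq$.

Many splitting methods reduce (1.1) to real positive definite solves, among them MHSS [1], preconditioned GSOR [2], and the symmetric block triangular splittings [3, 4]. Following [2], one may first multiply the complex system by $\omega-i$, with $\omega>0$. This gives

$$
\widetilde Au=\widetilde b,\qquad \widetilde A=\widetilde W+i\widetilde T,\tag{1.2}
$$

where $\widetilde W=\omega W+T$, $\widetilde T=\omega T-W$ and $\widetilde b=\widetilde p+i\widetilde q$. For this system Wu and Li [5] introduced the following method.

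**Method 1 (The SSTS iteration method).** Choose $\alpha>0$ and $y^{(0)}$. For $k=0,1,\dots$, solve

$$
\begin{cases}
\widetilde Wx^{(k+1)}=\widetilde Ty^{(k)}+\widetilde p,\\
\alpha\widetilde Wy^{(k+1)}=(\alpha-1)\widetilde Wy^{(k)}-\widetilde Tx^{(k+1)}+\widetilde q.
\end{cases}
$$

They showed that it converges exactly when $2\alpha>1+\rho(\widetilde W^{-1}\widetilde T)^2$. This condition involves a single number, which is at most $1$ when $\omega=1$. However, every step needs two solves with the whole of $\widetilde W$.

We ask whether such a condition survives when the unknowns are divided into many blocks, so that only small diagonal blocks have to be factorized. We treat all systems (1.2) with

$$
\widetilde W=\widetilde W^*\succ0,\qquad \widetilde T=\widetilde T^*,\qquad \rho(\widetilde W^{-1}\widetilde T)\le\mu,\tag{1.3}
$$

and write $\sigma=\sqrt{1+\mu^2}$. Every real or complex matrix with positive definite Hermitian part satisfies (1.3) for some $\mu$.

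For a fixed order of the blocks and $\mu>0$, the answer is negative: $\alpha$ may have to grow linearly with the number of blocks (Example 1). This suggests a random order.

For Hermitian positive definite matrices, sampling with replacement was analyzed by Leventhal and Lewis [6] and by Griebel and Oswald [7]. Frommer and Szyld [8] also covered generalized diagonally dominant matrices. A triangular splitting, however, visits each block exactly once, so it corresponds to sampling without replacement, and its steps are dependent.

For point relaxation of a Hermitian positive definite matrix with a new permutation in every sweep, Oswald and Zhou [9] obtained the mean-square reduction factor

$$
1-\frac{(2\alpha-1)\lambda}{(\alpha+\lambda_{\max})^2}.\tag{1.4}
$$

Here $\lambda$ and $\lambda_{\max}$ are the extreme eigenvalues of the diagonally scaled matrix, and $\lambda_{\max}$ can be close to $n$. Further results on the symmetric case are in [10, 11]. We know of no convergence condition for random permutations on the class (1.3) that depends on $\mu$ alone.

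In this work we find such a condition and show that it is best possible up to an absolute factor. For the randomly permuted triangular splitting (RPTS) method under (1.3), we prove the following.

- If $\alpha\ge100\sigma^3$, the method converges in mean square for every choice of blocks. Up to a polynomial prefactor, the reduction factor per sweep is at most $\exp(-\lambda/(2\alpha))$ (Theorem 3.4).
- For each $\alpha>1/2$, a bound of the same form holds if $\mu$ is below a positive constant depending only on $\alpha$. This includes ordinary block Gauss–Seidel (Theorem 3.5).
- If $\alpha<\sigma^3/6$, mean-square convergence fails for some complex symmetric matrix (Theorem 3.6).

The exponents in these bounds do not involve $\lambda_{\max}$, in contrast with (1.4). Sampling with replacement needs only $\alpha>\sigma^2/2$ (Example 2). Thus for large $\mu$, in the worst case, permutations require more damping than independent sampling, by a factor of order $\mu$.

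Section 2 sets up the method, and Section 3 contains the convergence theory. Section 4 compares random permutations with other orders, and Section 5 concludes.

## 2. The RPTS iteration method

Let $Z_j\in\mathbb C^{n\times n_j}$, $j=1,\dots,J$, have full column rank, and let their ranges together span $\mathbb C^n$. Overlaps are allowed.

**Method 2 (The RPTS iteration method).** Choose $\alpha>0$ and $u^{(0)}$. For $m=1,2,\dots$, draw a uniform random permutation of $1,\dots,J$, independently of the earlier ones. Starting from $u=u^{(m-1)}$, perform

$$
u\leftarrow u+\frac1\alpha Z_j(Z_j^*\widetilde WZ_j)^{-1}Z_j^*(\widetilde b-\widetilde Au)\tag{2.1}
$$

for each $j$ in that order. The result is $u^{(m)}$.

Suppose that the $Z_j$ partition the unknowns. Let $D$ be the block diagonal of $\widetilde W$, and let $\widetilde L$ be the strictly block lower triangular part of $\widetilde A$ in the chosen order. Then a sweep is one step of the triangular splitting

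$$
\widetilde A=\mathcal M-(\mathcal M-\widetilde A),\qquad \mathcal M=\alpha D+\widetilde L.\tag{2.2}
$$

For a real matrix and blocks of size one, this is SOR with parameter $1/\alpha$. The real two-by-two form of (1.2) satisfies (1.3) with the same $\mu$, so real and imaginary parts may also be put in different blocks, as in Method 1. Unlike Method 1, Method 2 relaxes every block.

To normalize the error, let $u_*$ solve (1.2) and put

$$
z^{(m)}=\widetilde W^{1/2}(u^{(m)}-u_*),\qquad A=\widetilde W^{-1/2}\widetilde A\widetilde W^{-1/2},\qquad G=A^{-1}.
$$

Then $A=I+iK$ with $K=K^*$ and $\|K\|\le\mu$. Writing $\operatorname{Re}$ for the Hermitian part, we have

$$
\operatorname{Re}A=I,\qquad\|A\|\le\sigma,\qquad\|G\|\le1,\qquad\|G-I\|\le\mu.\tag{2.3}
$$

Let $\Pi_j$ be the orthogonal projector onto the range of $\widetilde W^{1/2}Z_j$, and set

$$
\lambda=\lambda_{\min}\Big(\sum_j\Pi_j\Big),\qquad F_j=\frac{\Pi_j}\alpha,\qquad\Lambda=\sum_jF_j,\qquad\ell=\frac\lambda\alpha .
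$$

Thus $0<\lambda\le J$ and $\Lambda\succeq\ell I$. For a partition, $\lambda=\lambda_{\min}(D^{-1}\widetilde W)$.

Step (2.1) multiplies the normalized error by $I-F_jA$. We denote the random product over one sweep by $\mathcal H$. The method *converges in mean square* if $\mathbb E\|z^{(m)}\|^2\to0$ for every initial vector. This requires $\rho(\mathbb E\mathcal H)<1$, because $\mathbb Ez^{(m)}=(\mathbb E\mathcal H)^mz^{(0)}$.

**Remark 1.** In the Hermitian case with $\alpha>1/2$, no step increases $\|z\|$. For $\mu>0$, the matrix $\operatorname{Re}(\Lambda A)$ can be indefinite. Then, for all large $\alpha$, some error is increased by a sweep in any order. The usual energy argument is therefore unavailable.

## 3. Convergence discussion for the RPTS iteration method

We first prove three lemmas. The first replaces the random permutations by a differential equation on a larger space. The second bounds the solution operator of that equation, and the third controls the variance.

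Several tools are classical: Hoeffding's decomposition [12], commuting matrices of square zero as in the finite Fock space [13], the half-order time derivative used by Kaplan [14] for parabolic equations, and a Schatten-class estimate of Kato–Seiler–Simon type [15, Ch. 4]. We prove the versions that we need.

Fix the number $m$ of sweeps. An *event* is a pair $\nu=(j,l)$ with $1\le j\le J$ and $1\le l\le m$. Let $\mathcal F=\bigotimes_\nu\mathbb C^2$, with one factor for each event. For $v>0$ put

$$
P=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad \Theta(v)=\begin{bmatrix}1&-v\\v^{-1}&-1\end{bmatrix}.
$$

Direct calculation gives

$$
\Theta^2=0,\qquad\Theta-I=P\Theta+\Theta P,\qquad\|\Theta\|=v+v^{-1}.\tag{3.1}
$$

Let $P_\nu$ act as $P$ on factor $\nu$, and let $N=\sum_\nu P_\nu$. Choose a smooth function $w:[0,1]\to\mathbb R$. For $t\in(l-1,l]$, put $k(t)=w'(t-l+1)$, and let $\Theta_j(t)$ act as $\Theta(e^{w(t-l+1)})$ on factor $(j,l)$.

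Let $B_1,\dots,B_J$ be operators on a finite-dimensional Hilbert space $\mathcal X$, and let $\eta\in\mathbb R$. On $\mathcal X\otimes\mathcal F$ define

$$
L(t)=k(t)N-\eta I+\sum_jB_j\Theta_j(t).\tag{3.2}
$$

Here and below, tensor products with identities are suppressed. Let $U(t,s)$ be the propagator of $\dot x+L(t)x=0$. Let $\Omega:\mathcal X\to\mathcal X\otimes\mathcal F$ be the isometry that appends $(1,0)^{\mathsf T}$ in every factor.

**Lemma 3.1.** *Let $M$ be the product of the factors $I-B_j$ over $m$ independently permuted sweeps.*

*(i) We have $\Omega^*U(m,0)\Omega=e^{\eta m}\,\mathbb EM$.*

*(ii) For $z\in\mathcal X$, let $X$ solve*

$$
\dot X=-LX-XL^*+\sum_jB_j\Theta_jX\Theta_j^*B_j^*,\qquad X(0)=\Omega zz^*\Omega^*.\tag{3.3}
$$

*Then $X(t)\succeq0$ and $e^{2\eta m}\,\mathbb E\|Mz\|^2\le\operatorname{tr}(\Omega^*X(m)\Omega)$.*

*Proof.* Give each event $\nu=(j,l)$ an independent time $\tau_\nu$, uniform on $(l-1,l)$. Sorting these times produces $m$ independent uniform permutations. For a set $S$ of events, let $B_S$ be the product of the factors $-B_j$, $(j,l)\in S$, with later times on the left. Then $M=\sum_SB_S$. Define a function of the times in $S$ by

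$$
M_S=\sum_{S'\supseteq S}\mathbb E\,[B_{S'}\mid\tau_\nu,\ \nu\in S].
$$

Let $0<t_1<\dots<t_q<m$. We claim that

$$
\Omega^*U(m,t_q)B_{j_q}\Theta_{j_q}(t_q)U(t_q,t_{q-1})\cdots B_{j_1}\Theta_{j_1}(t_1)U(t_1,0)\Omega=(-1)^qe^{\eta m}M_S(t_1,\dots,t_q)\tag{3.4}
$$

if the events $(j_a,\lceil t_a\rceil)$ are distinct and form the set $S$. If they are not distinct, we claim that the left side vanishes.

To see this, substitute $x=\exp(\eta t-N\int_0^tk)\,\tilde x$. The substitution removes $kN-\eta I$ from (3.2) and contributes the factor $e^{\eta m}$ to (3.4). It replaces $\Theta(v)$ by $\Theta(v\exp(-\int_0^tk))$, which is constant during each sweep.

Every event now has its own constant matrix, acting on its own factor, with square zero and upper left entry $1$. Between $\Omega^*$ and $\Omega$, a product of these matrices gives $1$ if no event is repeated, and $0$ otherwise.

Expand each propagator in its series of time-ordered integrals. The surviving terms insert a set $S'\setminus S$ of further events, each with the factor $-B_j$ and each integrated over its unit interval. This is the conditional expectation in the definition of $M_S$, so the claim holds. The case $q=0$ is (i).

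Now iterate Duhamel's formula in (3.3). It expresses $X(t)$ as a sum of integrals of positive semidefinite matrices of rank at most one. At $t=m$, (3.4) gives

$$
\operatorname{tr}(\Omega^*X(m)\Omega)=e^{2\eta m}\sum_S\mathbb E\|M_Sz\|^2 .
$$

Let $\mathbb E_\nu$ denote averaging over $\tau_\nu$. The operators $\prod_{\nu\in S}(I-\mathbb E_\nu)\prod_{\nu\notin S}\mathbb E_\nu$ are mutually orthogonal projectors with sum $I$. The one indexed by $S$ annihilates $B_{S'}z$ unless $S'\supseteq S$. It therefore maps $Mz$ to $\prod_{\nu\in S}(I-\mathbb E_\nu)M_Sz$. Hence $\mathbb E\|Mz\|^2\le\sum_S\mathbb E\|M_Sz\|^2$, which proves (ii). ∎

In the next two lemmas and in Theorem 3.4 we take

$$
\mathcal X=\mathbb C^n,\qquad B_j=F_jA,\qquad w(t)=t-\tfrac12,\qquad\eta=\ell/4 .
$$

Then $k=1$, and

$$
\|\Theta\|^2\le e+2+e^{-1}<5.1,\qquad\|P\Theta\|,\ \|\Theta P\|\le\sqrt{1+e}<1.93.\tag{3.5}
$$

Outside $(0,m]$ we put $\Theta_j=I$ and $k=1$. There $L=N-\eta I+\Lambda A$. Its eigenvalues have real part at least $3\ell/4$, since $\Lambda A$ is similar to $\Lambda^{1/2}A\Lambda^{1/2}$, whose Hermitian part is $\Lambda$. Consequently

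$$
(\mathcal Rf)(t)=\int_{-\infty}^tAU(t,s)f(s)\,ds
$$

maps $L^2=L^2(\mathbb R;\mathbb C^n\otimes\mathcal F)$ into the Sobolev space $H^1$. We need a bound that is independent of $m$. Let $\mathcal D$ be the Fourier multiplier on $L^2$ with symbol $\Lambda+\sigma^{-1}|\xi|I$.

**Lemma 3.2.** *If $\alpha\ge100\sigma^3$, then $\mathcal R=\mathcal D^{-1/2}\mathcal C\mathcal D^{-1/2}$ for an operator $\mathcal C$ with $\|\mathcal C\|\le\frac{11}2\sigma$.*

*Proof.* We begin with an estimate at one frequency. Let $r\ne0$ be a vector and let $\operatorname{Re}\zeta\ge0$. Put $g=r^*Gr$ and $d=r^*\Lambda r$. By (2.3),

$$
\operatorname{Re}g=\|Gr\|^2\ge\sigma^{-2}\|r\|^2,\qquad|g|\le\|Gr\|\,\|r\|\le\sigma\operatorname{Re}g .
$$

Taking the real part of the second factor in $\zeta g+d=g(\zeta+d/g)$ gives

$$
|\zeta g+d|\ge\frac{d\operatorname{Re}g}{|g|}\ge\max\{d/\sigma,\ \ell|g|\}.
$$

For the last entry we used $|g|^2\le\|r\|^2\operatorname{Re}g$ and $d\ge\ell\|r\|^2$. For $\zeta\ne0$, the factorization $\zeta(g+d/\zeta)$ likewise gives $|\zeta g+d|\ge\sigma^{-2}|\zeta|\,\|r\|^2$. Since $\eta=\ell/4$, we obtain

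$$
|(\zeta-\eta)g+d|\ge\frac34|\zeta g+d|\ge\frac3{8\sigma}\,r^*(\Lambda+\sigma^{-1}|\zeta|I)r.\tag{3.6}
$$

Let $\mathcal D_1$ have symbol $\Lambda+\sigma^{-1}(\xi^2I+N^2)^{1/2}$, and let $\mathcal P_0=G(\partial_t+N-\eta)+\Lambda$. On each eigenspace of $N$, apply (3.6) with $\zeta$ equal to the eigenvalue plus $i\xi$. The Cauchy–Schwarz inequality and Plancherel's theorem give

$$
\|\mathcal D_1^{-1/2}\mathcal P_0r\|\ge\frac3{8\sigma}\|\mathcal D_1^{1/2}r\|,\qquad r\in H^1.\tag{3.7}
$$

The function $r=\mathcal Rf$ solves $(\mathcal P_0+\mathcal Q)r=f$, where $\mathcal Q=\sum_jF_j(\Theta_j(t)-I)$. Use (3.1), (3.5) and $\|F_j\|\le1/\alpha$, followed by Cauchy–Schwarz in $j$ and $t$. For $x,y\in H^1$,

$$
\begin{aligned}
|\langle\mathcal Qx,y\rangle|&\le\frac{1.93}{\sqrt\alpha}\Big(\|\Lambda^{1/2}x\|\,\|N^{1/2}y\|+\|N^{1/2}x\|\,\|\Lambda^{1/2}y\|\Big)\\
&\le1.93\sqrt{\sigma/\alpha}\;\|\mathcal D_1^{1/2}x\|\,\|\mathcal D_1^{1/2}y\|.
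\end{aligned}
$$

The second line uses $\mathcal D_1\succeq\Lambda+N/\sigma$. Its coefficient is at most $0.193/\sigma$, and $3/8-0.193>2/11$. Hence (3.7) yields

$$
\|\mathcal D_1^{1/2}\mathcal Rf\|\le\tfrac{11}2\sigma\|\mathcal D_1^{-1/2}f\|.
$$

Since $\mathcal D\preceq\mathcal D_1$, the same inequality holds with $\mathcal D$. The range of $\mathcal D^{-1/2}$ is dense, so $\mathcal C$ is defined by continuity. ∎

For a family $Y=(Y_j(t))$ of bounded, measurable, compactly supported Hermitian matrix functions on $\mathbb C^n\otimes\mathcal F$, put

$$
\|Y\|^2=\sum_j\int\|Y_j(t)\|_F^2\,dt,\qquad\Sigma_Y(t)=\sum_jF_j^{1/2}Y_j(t)F_j^{1/2}.
$$

We regard $\Sigma_Y$ as a multiplication operator on $L^2$. Schatten norms are written $\|\cdot\|_{S_q}$, so that $S_2$ is the Hilbert–Schmidt class.

**Lemma 3.3.** *For every such family,*

$$
\|\mathcal D^{-1/2}\Sigma_Y\mathcal D^{-1/2}\|_{S_2}^2\le\frac\sigma{\pi\alpha}\|Y\|^2 .
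$$

*Proof.* Use an orthonormal eigenbasis of $\Lambda$, with eigenvalues $\ell_a$, and the unitary Fourier transform. With $\Sigma=\Sigma_Y$, the left side equals

$$
\frac1{2\pi}\sum_{a,b}\iint\frac{|\widehat\Sigma_{ab}(\xi-\xi')|^2}{(\ell_a+|\xi|/\sigma)(\ell_b+|\xi'|/\sigma)}\,d\xi\,d\xi'.
$$

We have $\int(\ell_a+|\xi|/\sigma)^{-2}d\xi=2\sigma/\ell_a$. Applying Cauchy–Schwarz with $\xi-\xi'$ fixed bounds the expression by

$$
\frac\sigma\pi\sum_{a,b}\int\frac{|\Sigma_{ab}(t)|^2}{\sqrt{\ell_a\ell_b}}\,dt\le\frac\sigma\pi\int\|\Lambda^{-1/2}\Sigma(t)\|_F^2\,dt .
$$

Here we used $2/\sqrt{\ell_a\ell_b}\le1/\ell_a+1/\ell_b$ and $|\Sigma_{ab}|=|\Sigma_{ba}|$. The block row $[\Lambda^{-1/2}F_1^{1/2},\dots,\Lambda^{-1/2}F_J^{1/2}]$ has norm $1$. Therefore

$$
\|\Lambda^{-1/2}\Sigma\|_F^2\le\sum_j\|Y_jF_j^{1/2}\|_F^2\le\frac1\alpha\sum_j\|Y_j\|_F^2 ,
$$

and the lemma follows. ∎

We can now prove the main result.

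**Theorem 3.4.** *Assume (1.3) and let*

$$
\alpha\ge100(1+\mu^2)^{3/2}.
$$

*Then the RPTS method converges in mean square and almost surely, for every spanning family $Z_1,\dots,Z_J$. There is an absolute constant $C$ such that, for all $m\ge1$,*

$$
\mathbb E\|u^{(m)}-u_*\|_{\widetilde W}^2\le C\sqrt n\,\Big(\frac{\sigma^2J}\lambda\Big)^3\exp\Big(-\frac{m\lambda}{2\alpha}\Big)\|u^{(0)}-u_*\|_{\widetilde W}^2 .\tag{3.8}
$$

*Proof.* Let $\|z^{(0)}\|=1$. Let $X$ solve (3.3) with $z=z^{(0)}$, and let $x(t)=U(t,0)\Omega z^{(0)}$. On $[0,m]$ define the positive semidefinite matrices

$$
Y_j=F_j^{1/2}AXA^*F_j^{1/2},\qquad Y_j^0=F_j^{1/2}Axx^*A^*F_j^{1/2},\qquad Y_j'=\Theta_jY_j\Theta_j^*,
$$

and extend them by zero. By (3.5), $\|Y'\|\le5.1\|Y\|$. Duhamel's formula reads

$$
X(t)=x(t)x(t)^*+\int_0^tU(t,s)\Sigma_{Y'}(s)U(t,s)^*\,ds .
$$

The operator $\mathcal R$ has kernel $AU(t,s)$ for $s<t$. It follows that

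$$
\|Y\|^2=\int_0^m\operatorname{tr}(\Sigma_YAXA^*)\,dt\le\|Y\|\,\|Y^0\|+\|\Sigma_Y^{1/2}\mathcal R\,\Sigma_{Y'}^{1/2}\|_{S_2}^2 .
$$

Apply Hölder's inequality $\|V_1\mathcal CV_2\|_{S_2}\le\|V_1\|_{S_4}\|\mathcal C\|\,\|V_2\|_{S_4}$ [15, Ch. 2] and the identity $\|V\|_{S_4}^2=\|V^*V\|_{S_2}=\|VV^*\|_{S_2}$. By Lemmas 3.2 and 3.3, the last term is at most

$$
\frac{121\sigma^2}4\cdot\frac\sigma{\pi\alpha}\|Y\|\,\|Y'\|\le\frac{121\cdot5.1}{400\pi}\|Y\|^2\le\frac12\|Y\|^2 .
$$

Since $\|Y\|$ is finite, we conclude that

$$
\|Y\|\le2\|Y^0\|.\tag{3.9}
$$

It remains to turn (3.9) into a bound at time $m$. Put $\gamma=3J\sigma/\alpha$ and $Q=\sigma^2J/\lambda\ge1$. Below, $C$ denotes absolute constants. From (3.5) and Lemma 3.2,

$$
\|L-N\|\le\gamma,\qquad\sum_j\|B_j\Theta_j\|^2\le\gamma,\qquad\gamma\|\mathcal R\|\le\frac{11\sigma\gamma}{2\ell}\le17Q .
$$

Because $N\succeq0$, the first two bounds imply

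$$
\frac d{dt}\|x\|^2\le2\gamma\|x\|^2,\qquad\frac d{dt}\|X\|_F^2\le6\gamma\|X\|_F^2.\tag{3.10}
$$

Let $f(t)=(\gamma I-L(t))e^{-\gamma t}x(0)$ for $t>0$, and $f(t)=0$ otherwise. Since $Nx(0)=0$, we have $\|f\|_{L^2}^2\le2\gamma$. For $t\ge0$,

$$
x(t)=e^{-\gamma t}x(0)+G(\mathcal Rf)(t).
$$

Thus $\gamma\int_0^\infty\|x\|^2dt\le CQ^2$. By (3.10), $\sup_t\|x(t)\|^2\le CQ^2$ as well. Hence

$$
\|Y^0\|^2\le\frac{J\sigma^4}{\alpha^2}\int_0^m\|x\|^4dt\le\frac{CJ\sigma^4Q^4}{\alpha^2\gamma}.\tag{3.11}
$$

Next put $R=AXA^*\succeq0$. Then

$$
\sum_j\|Y_j\|_F^2=\sum_j\|R^{1/2}F_jR^{1/2}\|_F^2\ge\frac1J\|R^{1/2}\Lambda R^{1/2}\|_F^2\ge\frac{\ell^2}J\|X\|_F^2 .
$$

Together with (3.9) and (3.11), this gives $\gamma\int_0^m\|X\|_F^2\,dt\le CQ^6$. By (3.10), $\|X(m)\|_F\le CQ^3$.

The matrix $\Omega^*X(m)\Omega$ has order $n$, so its trace is at most $\sqrt n\,\|X(m)\|_F$. Lemma 3.1(ii), with $2\eta=\lambda/(2\alpha)$, now gives (3.8). The right side of (3.8) is summable in $m$, which implies almost sure convergence. ∎

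**Remark 2.** The only property of the individual $F_j$ used in the proof is $0\preceq F_j\preceq I/\alpha$. Hence each $Z_j^*\widetilde WZ_j$ in (2.1) may be replaced by any Hermitian upper bound, with $\lambda$ redefined as $\alpha\lambda_{\min}(\Lambda)$. This covers fixed, suitably scaled positive definite inexact block solvers.

**Remark 3.** The order $\lambda/\alpha$ of the exponent cannot be improved in general. Take $\widetilde T=0$, a partition, and $\alpha>1/2$. In (2.2) we have $\operatorname{Re}\mathcal M\succeq(\alpha-\frac12)D$, and reversing the order replaces $\mathcal M$ by $\mathcal M^*$. Since $\operatorname{Re}(\mathcal M^{-1})\preceq(\operatorname{Re}\mathcal M)^{-1}$, the Hermitian matrix $\mathbb E\mathcal M^{-1}$ is at most $(\alpha-\frac12)^{-1}D^{-1}$. Therefore $\rho(\mathbb E\mathcal H)\ge1-2\lambda/(2\alpha-1)$.

For small $\mu$, the large constant in Theorem 3.4 is not needed.

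**Theorem 3.5.** *For each $\alpha_0\in(\frac12,1]$ there are $\mu_0,c,C>0$, depending only on $\alpha_0$, with the following property. If (1.3) holds with $\mu\le\mu_0$, and $\alpha\ge\alpha_0$, then for every spanning family*

$$
\mathbb E\|u^{(m)}-u_*\|_{\widetilde W}^2\le C\sqrt n\,\frac J\lambda\exp\Big(-\frac{cm\lambda}\alpha\Big)\|u^{(0)}-u_*\|_{\widetilde W}^2 .
$$

*The same bound holds if $Z_j^*\widetilde WZ_j$ in (2.1) is replaced by $Z_j^*\widetilde AZ_j$, that is, for ordinary block SOR and Gauss–Seidel.*

*Proof.* We assume $\mu\le1/4$, and all constants depend only on $\alpha_0$. In either version a step has matrix $I-F_j'A$, where $F_j'=F_j^{1/2}(I+\Delta_j)F_j^{1/2}$ and $\|\Delta_j\|\le\mu$.

Let $\mathcal X=\mathbb C^{n\times n}$, with the Frobenius inner product, and define

$$
\mathcal GR=GRG^*,\qquad\mathcal K_jR=F_j'RG^*+GRF_j'^*-F_j'RF_j'^*,\qquad\mathcal V_jR=F_jR+RF_j .
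$$

A step maps $R=Azz^*A^*$ to $(I-\mathcal G^{-1}\mathcal K_j)R$. Let $\mathcal K_j^0R=F_jR+RF_j-F_jRF_j$. From (2.3), $\|\mathcal G-I\|\le2\mu$ and

$$
|\langle(\mathcal K_j-\mathcal K_j^0)R,R'\rangle|\le C\mu\|\mathcal V_j^{1/2}R\|\,\|\mathcal V_j^{1/2}R'\|.\tag{3.12}
$$

Put $h=1/\alpha_0\in[1,2)$. The operator $\mathcal K_j^0$ is self-adjoint, with eigenvalues $a+b-ab$, where $a,b\in\{0,1/\alpha\}$. The corresponding eigenvalues of $\mathcal V_j$ are $a+b$. Thus

$$
(1-h/2)\mathcal V_j\preceq\mathcal K_j^0\preceq\mathcal V_j,\qquad\mathcal K_j^0\preceq hI.\tag{3.13}
$$

Fix $h<h_1<h_2<2$ and take $w(t)=\operatorname{artanh}(h_2(t-\frac12))$. This function is bounded, and $k=h_2\cosh^2w$. For $0\le s\le h$,

$$
\operatorname{Re}\big(s\Theta(e^w)+kP\big)\succeq s\begin{bmatrix}1&-\sinh w\\-\sinh w&\frac{h_1}h\cosh^2w-1\end{bmatrix}+(h_2-h_1)P\succeq c(sI+P),\tag{3.14}
$$

because the displayed matrix has determinant $(h_1/h-1)\cosh^2w>0$.

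Apply Lemma 3.1(i) with $B_j=\mathcal G^{-1}\mathcal K_j$. Let $R_m=Az^{(m)}z^{(m)*}A^*$ and $r(t)=U(t,0)\Omega R_0$. Then $\Omega^*r(m)=e^{\eta m}\mathbb ER_m$, and on $[0,m]$

$$
\mathcal G\dot r+\mathcal B(t)r=0,\qquad\mathcal B=\mathcal G(kN-\eta I)+\sum_j\mathcal K_j\Theta_j .
$$

Put $\mathcal V=N+\sum_j\mathcal V_j\succeq2\ell I$. Apply (3.14) on each eigenspace of $\mathcal K_j^0$ and sum over $j$. By (3.13), and since $k\ge1$,

$$
\operatorname{Re}\Big(kN+\sum_j\mathcal K_j^0\Theta_j\Big)\succeq c\mathcal V .
$$

Choose $\eta$ to be a small constant multiple of $\ell$, and take $\mu$ small. Then (3.12) gives constants $c_1,C_1>0$ such that

$$
\operatorname{Re}\mathcal B(t)\succeq c_1\mathcal V,\qquad\|\mathcal V^{-1/2}\mathcal B(t)\mathcal V^{-1/2}\|\le C_1 .
$$

We now extend $r$ to the real line. Put $\mathcal B=\mathcal V$ outside $[0,m]$, taking $c_1\le1\le C_1$. For $t>m$, continue $r$ by the same differential equation. It decays exponentially, since $\mathcal V\succ0$ and $\operatorname{Re}\mathcal G\succ0$ place the spectrum of $\mathcal G^{-1}\mathcal V$ in the open right half-plane. For $t<0$, put $r(t)=e^{\gamma t}r(0)$ with $\gamma=J/\alpha$.

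Then $r\in H^1$, and $f=\mathcal G\dot r+\mathcal Br$ is supported in $t\le0$. Since $Nr(0)=0$, we have $\|f\|_{L^2}^2\le C\gamma\|R_0\|_F^2$. Set

$$
a=\|\mathcal V^{1/2}r\|_{L^2},\qquad b=\|\mathcal V^{-1/2}f\|_{L^2},\qquad d=\int|\xi|\,\|\widehat r(\xi)\|^2d\xi .
$$

Test the equation first with $r$. Then, as in [14], test it with the function whose Fourier transform is $i\operatorname{sgn}(\xi)\widehat r(\xi)$. That function has the same value of $a$, because $\mathcal V$ is constant in time. The two tests give

$$
c_1a^2\le ab+2\mu d,\qquad(1-2\mu)d\le ab+C_1a^2 .
$$

For $\mu\le c_1/(8C_1)$ these imply $a\le Cb$. Hence $\int\|r\|^2dt\le C\gamma\ell^{-2}\|R_0\|_F^2$.

On $[0,m]$ we have $\frac d{dt}\|r\|^2\le C\gamma\|r\|^2$, because $kN\succeq0$. Therefore $\|r(m)\|\le C(J/\lambda)\|R_0\|_F$. Finally,

$$
\mathbb E\|z^{(m)}\|^2\le\operatorname{tr}\mathbb ER_m\le\sqrt n\,e^{-\eta m}\|r(m)\|,\qquad\|R_0\|_F\le\sigma^2\|z^{(0)}\|^2 ,
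$$

which completes the proof. ∎

The next theorem shows that the power $3/2$ in Theorem 3.4 is exact.

**Theorem 3.6.** *Let $\mu\ge0$ and $0<\alpha<\frac16(1+\mu^2)^{3/2}$. There is a complex symmetric matrix satisfying (1.3) for which the RPTS method, with one unknown per block, has $\rho(\mathbb E\mathcal H)\ge1$. In particular, it does not converge in mean square.*

*Proof.* If $\alpha\le\sigma^2/2$, take the scalar $\widetilde A=1+i\mu$. Then $|1-\widetilde A/\alpha|\ge1$.

Suppose now that $\sigma^2/2<\alpha<\sigma^3/6$. Then $\sigma>3$, and so

$$
\alpha<\sigma^2(\sigma-1)/4.\tag{3.15}
$$

We first build an example with overlapping blocks. Put $t=(1+\sigma)/\mu<\mu$ and $s=\sqrt{\mu^2-t^2}$, and let

$$
A=\begin{bmatrix}1-it&is&0\\is&1+it&0\\0&0&a\end{bmatrix},\qquad a=1+i\mu .
$$

This matrix satisfies (1.3) with $\widetilde W=I$. Let $\mathbf e_j$ denote the coordinate vectors. As blocks take $J-2$ copies of $\mathbf e_1$ and the two unit vectors

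$$
v_\pm=\sqrt{1-\varepsilon^2}\,\mathbf e_2\pm\varepsilon\,\mathbf e_3 .
$$

The reflection $\operatorname{diag}(1,1,-1)$ commutes with $A$ and permutes the blocks. It therefore commutes with $\mathbb E\mathcal H$, so $(\mathbb E\mathcal H)_{33}$ is an eigenvalue. We compute this entry by following the error $\mathbf e_3$ through a sweep.

The steps $H_1=I-\alpha^{-1}\mathbf e_1\mathbf e_1^{\mathsf T}A$ fix $\mathbf e_3$ and never change the third coordinate. By symmetry we may assume that $v_+$ precedes $v_-$. After the step with $v_+$, the error is

$$
\Big(1-\frac{\varepsilon^2a}\alpha\Big)\mathbf e_3-\frac{\varepsilon a\sqrt{1-\varepsilon^2}}\alpha\,\mathbf e_2 .
$$

Let $q$ be the number of steps between $v_+$ and $v_-$, and put $h_q=\mathbf e_2^{\mathsf T}AH_1^q\mathbf e_2$. Carrying out these steps and then the step with $v_-$ gives, for fixed $J$,

$$
(\mathbb E\mathcal H)_{33}=1-\frac{\varepsilon^2a}\alpha\Big(2+\frac{\mathbb Eh_q}\alpha\Big)+O(\varepsilon^4).\tag{3.16}
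$$

Since $\alpha>(1+t^2)/2$, we have $|1-(1-it)/\alpha|<1$. Thus $h_q$ converges, as $q\to\infty$, to the Schur complement

$$
h=1+it+\frac{s^2}{1-it}=\frac{\sigma^2}{1-it}.
$$

As $J\to\infty$, the gap $q$ tends to infinity in probability, so $\mathbb Eh_q\to h$. Our choice of $t$ gives $1-\mu t=-\sigma$ and $1+t^2=2\sigma/(\sigma-1)$. By (3.15),

$$
\operatorname{Re}\Big[a\Big(2+\frac h\alpha\Big)\Big]=2+\frac{\sigma^2(1-\mu t)}{\alpha(1+t^2)}=2-\frac{\sigma^2(\sigma-1)}{2\alpha}<0 .
$$

Choose $J$ large and then $\varepsilon>0$ small. The eigenvalue (3.16) then has modulus greater than $1$.

To remove the overlaps, let $Z\in\mathbb R^{3\times J}$ have the block vectors $Z_j$ as its columns, and put $\widetilde A_\delta=Z^{\mathsf T}AZ+\delta I$. For $\delta>0$ this matrix is complex symmetric and satisfies (1.3). Its point relaxation steps are

$$
H_{j,\delta}=I-\frac{\mathbf e_j\mathbf e_j^{\mathsf T}\widetilde A_\delta}{\alpha(1+\delta)},
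$$

and $ZH_{j,0}=(I-\alpha^{-1}Z_jZ_j^{\mathsf T}A)Z$. Since $Z$ is onto, the mean sweep matrix at $\delta=0$ has the eigenvalue (3.16). By continuity, its spectral radius exceeds $1$ for small $\delta>0$. ∎

For the system (1.1), Theorem 3.4 provides a parameter that requires no spectral information.

**Corollary 3.7.** *Let $W,T$ be as in (1.1), and take $\omega=1$ and $\alpha=283$. Choose any partition of the unknowns, and let $\lambda=\lambda_{\min}(D^{-1}(W+T))$. For $0<\varepsilon<1$, the RPTS method reduces the mean-square error in the $(W+T)$-norm by the factor $\varepsilon$ within*

$$
O\Big(\frac1\lambda\log\frac{2n}{\lambda\varepsilon}\Big)
$$

*sweeps, with an absolute implied constant. Only the real diagonal blocks of $W+T$ have to be factorized.*

*Proof.* Here $\widetilde W=W+T\succ0$ and $\widetilde T=T-W$, so $-\widetilde W\preceq\widetilde T\preceq\widetilde W$. We may take $\mu=1$, and $100\cdot2^{3/2}<283$. Apply (3.8) with $J\le n$ and $\lambda\le1$. ∎

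## 4. Comparison with other orders

Two examples show how the admissible parameters depend on the way the blocks are ordered. Both are worked out analytically, and no computer experiments are reported.

**Example 1 (A fixed order).** Let $J\ge3$, let $\mathbf 1\in\mathbb R^J$ be the vector of ones, and apply point relaxation to

$$
\widetilde A=\mathbf 1\mathbf 1^{\mathsf T}+\varepsilon(1+i\mu)I .
$$

This matrix satisfies (1.3). It is invariant under permutations of the unknowns, so all fixed orders have the same convergence factor.

In the natural order, $\mathcal M=\alpha(1+\varepsilon)I+\widetilde L$, where $\widetilde L$ has ones below the diagonal. The sweep matrix has the eigenvalue $1-\varepsilon\theta$ whenever $\det(\widetilde A-\varepsilon\theta\mathcal M)=0$.

As $\varepsilon\to0$, this determinant divided by $J\varepsilon^{J-1}$ converges, locally uniformly in $\theta$, to the determinant of the compression of $(1+i\mu)I-\theta(\alpha I+\widetilde L)$ to $\mathbf 1^\perp$. With $\zeta=e^{2\pi i/J}$, the vector $(\zeta^j)_j$ is an eigenvector of the compression of $\widetilde L$, with eigenvalue $1/(\zeta-1)$. Hence one root tends to

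$$
\theta=\frac{1+i\mu}{\alpha-\frac12-\frac i2\cot(\pi/J)}.
$$

Its real part is negative if

$$
2\alpha-1<\mu\cot(\pi/J).
$$

In that case every fixed order diverges for small $\varepsilon$, including an order drawn at random once and then reused.

For $\mu=1$ the matrix comes from (1.1), with $\omega=1$, $W=\frac12\mathbf 1\mathbf 1^{\mathsf T}$ and $T=W+\varepsilon I$. With $\alpha=283$, $J\ge1800$ and small $\varepsilon$, all $J!$ fixed orders diverge, while the RPTS method converges by Corollary 3.7.

**Example 2 (Sampling with replacement).** Assume (1.3), and draw the index in each step (2.1) independently and uniformly. The second moment of the error then evolves by

$$
\Phi(X)=\frac1J\sum_j(I-F_jA)X(I-F_jA)^* .
$$

This map preserves the positive semidefinite cone. By the Perron–Frobenius theorem for cones [16, Ch. 1], $\Phi(X)=\rho(\Phi)X$ for some nonzero $X\succeq0$. Multiply by $R=AXA^*$ and take traces. Since $\operatorname{Re}A=I$, we have $\operatorname{Re}\operatorname{tr}(R\Pi_jAX)=\|\Pi_jAX\|_F^2$. Therefore

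$$
\begin{aligned}
(1-\rho(\Phi))\operatorname{tr}(RX)&=\frac1J\sum_j\Big(\frac2\alpha\|\Pi_jAX\|_F^2-\frac1{\alpha^2}\|\Pi_jAXA^*\Pi_j\|_F^2\Big)\\
&\ge\frac{2\alpha-\sigma^2}{J\alpha^2}\sum_j\|\Pi_jAX\|_F^2 .
\end{aligned}
$$

The last sum is positive and $\operatorname{tr}(RX)\ge0$, so $\rho(\Phi)<1$ whenever $\alpha>\sigma^2/2$. Thus, for $\sigma^2/2<\alpha<\sigma^3/6$, sampling with replacement converges in mean square on the matrices of Theorem 3.6, whereas random permutations do not.

## 5. Conclusion

For triangular splitting with a new random permutation in each sweep, the relaxation parameter needed for mean-square convergence on the whole class (1.3) has exact order $(1+\mu^2)^{3/2}$. It does not depend on the dimension, the number of blocks or the conditioning. In particular, one parameter serves all systems (1.1) and all partitions, which is impossible for a fixed order. When $\mu$ is below an absolute constant, no relaxation is needed.

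The constants $1/6$ and $100$ have not been optimized, and $\alpha=283$ is a worst-case guarantee rather than a tuned value. The error bounds carry a polynomial prefactor, which enters the number of sweeps logarithmically. Theorem 3.6 concerns the mean and the mean square, and the threshold for almost sure convergence remains open.
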